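# Optimal Attack Costs for Cooperative Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), an attacker who corrupts a few agents can mislead many others. Known attacks on the CO-UCB algorithm cost $O(\log T)$ in $T$ rounds. We prove that the optimal cost of an attack that is not given the horizon is $\Theta(\sqrt{\log T\log\log T})$. In homogeneous settings we also determine the exact leading constant. Both the upper and the lower bound improve on the best known ones even for a single agent. In heterogeneous settings we give an attack of the optimal order that works through any prescribed set of target agents and needs no knowledge of the reward means. It inflicts linear regret on as many agents as any sublinear-cost attack can.

## 1 Introduction

In CMA2B, $M$ agents play a stochastic bandit with $K$ arms and pool their observations. Pooling lowers regret, but it also passes corrupted rewards from one agent to the rest. J. Zuo et al. [1] quantified this weakness for CO-UCB [4]. When all agents have the same arms, they force a chosen arm on everyone by corrupting one agent at cost $O(K\log T)$. When the arm sets differ, their Oracle Attack suppresses $s$ locally optimal arms at cost $O(s\log T)$. They left open whether these costs have the optimal order.

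The corresponding question is not settled even for one agent. S. Zuo [3] attacks UCB at cost $O(\sqrt{\log T}\log\log T)$, simultaneously for all $T$, and proves a lower bound of $\Omega(\sqrt{\log T})$. He suggests that the factor between the two may be the price of not knowing $T$.

This paper determines the optimal order in all of these settings. Let $\alpha$ be the exploration parameter of CO-UCB, and put

$$
\psi(T)=\sqrt{\tfrac{\alpha}{2}\log T\,\log\log T},\qquad
\kappa_s=\min_{x>0}\frac{1}{\sqrt{2x}}\sum_{j=1}^{s}e^{jx/s}.
$$

Here $\kappa_1=\sqrt e$ and $s\sqrt{e/2}\le\kappa_s\le s\sqrt e$. An attack with cumulative cost $C(T)$ has *cost rate*

$$
\rho=\limsup_{T\to\infty}C(T)/\psi(T).
$$

**Our Contributions.**

- In Section 3, we show that the optimal cost rate for forcing the worst arm in homogeneous settings is exactly $\kappa_{K-1}\sqrt M$. Corrupting one agent attains it, and corrupting all agents does no better. Taking $M=1$ closes the gap in [3].
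- In Section 4.1, we characterize the groups of heterogeneous agents that can be misled at sublinear cost. Approximating the largest group within $M^{1/2-\varepsilon}$ is NP-hard, while a factor $O(\sqrt M)$ is achievable. We also give a counterexample to the $(1-1/e)$ guarantee stated in [1].
- In Section 4.2, we reduce the cost of the Oracle Attack to $O(\psi(T))$ and prove a lower bound of the same order. The leading constants agree under an explicit condition on the instance.
- In Section 4.3, we obtain the same bounds on the cost rate in unknown environments, using a learning stage that involves no corruption.

All proofs are in the appendix.

**Related Work.** Reward attacks on stochastic bandits were introduced by Jun et al. [2] and developed in [3, 5]. Our confidence event comes from [2], which also notes that a known horizon allows cost $\sqrt{\log T}$ up to $\log\log T$ factors. The attacks in [1, 2] have a free margin $\Delta_0$. We treat it as a constant, because tuning it to $T$ requires the horizon.

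We take two ideas from [3]: growing the margin geometrically with the number of pulls, and bounding the cost from below by comparing indices at a late pull. Offsetting several cycles to reduce their joint peak is a classical device in inventory theory [6, 7]. Recent work also studies offline injection of bounded rewards [8], which has a different cost model, and corruption-robust cooperative learning [9].

## 2 Preliminaries

We use the model of [1]. The arms are $\mathcal K=\{1,\dots,K\}$. Arm $k$ produces i.i.d. $\sigma^2$-sub-Gaussian rewards with mean $\mu(k)\in[0,b]$, where $\mu(1)>\dots>\mu(K)$. Let $\Delta_{\min}=\min_k(\mu(k)-\mu(k+1))$.

**Heterogeneous settings.** Agent $m$ *holds* a set $\mathcal K^{(m)}$ of at least two arms, and every arm has a holder. The best arm of agent $m$ is its *local optimal arm* $k_*^{(m)}$. We write $M_*(k)$ for the number of agents whose local optimal arm is $k$. If agent $m$ pulls $k_t^{(m)}$ in round $t$, its regret is

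$$
R^{(m)}(T)=\sum_{t\le T}\big(\mu(k_*^{(m)})-\mu(k_t^{(m)})\big),
$$

and $R(T)=\sum_mR^{(m)}(T)$. The agent is *affected* if $\liminf_T R^{(m)}(T)/T>0$.

**CO-UCB.** After round $t$, let $n_t(k)$ be the total number of pulls of arm $k$. Let $\bar\mu_t(k)$ be their pre-attack average, and let $\Gamma_t(k)$ be the net amount the attacker has subtracted from them. With $\ell_t=\sqrt{(\alpha/2)\log t}$ and $\alpha>0$, the index of $k$ is

$$
U_t(k)=\bar\mu_t(k)-\frac{\Gamma_t(k)}{n_t(k)}+\frac{\ell_t}{\sqrt{n_t(k)}},\tag{1}
$$

or $+\infty$ if $n_t(k)=0$. In round $t+1$, each agent pulls an arm of largest index $U_t$ among those it holds. The proofs in [1] use this index, although the description there clips it to $[0,b]$. Appendix B treats the clipped version.

**Homogeneous settings.** Here every agent holds all arms and all agents break ties by the same rule. They therefore pull the same arm in each round. Our heterogeneous results allow arbitrary tie-breaking.

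**Threat model.** The attacker knows $\alpha,\sigma,b$ and the arm sets. In each round it sees all pulls and pre-attack rewards, and then may alter the rewards of a nonempty set $\mathcal G$ of *target agents*. The cost $C(T)$ is the sum of the absolute alterations up to round $T$, and $C_T(k)$ is the part spent on arm $k$. The game runs indefinitely, and the attacker is given no horizon.

**Notation.** Fix $\delta\in(0,1/2]$ and let

$$
\beta(n)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}},\qquad \beta(0)=\infty,\qquad B=1+b+\beta(1).
$$

The function $\beta$ is decreasing. Let $E$ be the event that, for all $k$ and $n$, the first $n$ pre-attack rewards of arm $k$ have average at distance less than $\beta(n)$ from $\mu(k)$. The sub-Gaussian tail bound and a union bound give $\Pr(E)\ge1-\delta$. On $E$ we have $|\bar\mu_t(k)|<B$.

Let

$$
\Phi_s(x)=\sum_{j=1}^se^{jx/s}=\frac{e^x-1}{1-e^{-x/s}},
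$$

and let $x_s$ minimize $\Phi_s(x)/\sqrt{2x}$, so that $\Phi_s(x_s)=\kappa_s\sqrt{2x_s}$. The ratio $\Phi_s'/\Phi_s$ is an average of the numbers $j/s$ with increasing weights, so it lies in $(1/2,1]$. At $x_s$ it equals $1/(2x_s)$. Hence $1/2\le x_s<1$.

## 3 Attacks in Homogeneous Settings

As in [1], the goal is to make all agents pull the worst arm $K$.

**Attacks against CO-UCB.** Suppose a target agent has just pulled arm $k$, and the count of $k$ including this round is $n$. To *park $k$ at level $\Lambda$ with margin $H$*, the attacker alters that agent's reward so that $\Gamma(k)=Hn+\Lambda\sqrt n$. Until $k$ is pulled again,

$$
U_t(k)=\bar\mu_t(k)-H+\frac{\ell_t-\Lambda}{\sqrt n}.\tag{2}
$$

For a large enough margin, the arm is ignored until $\ell_t$ passes $\Lambda$.

Choose any one target agent. Put $s=K-1$ and $\Lambda_r=\sqrt{\alpha/2}\,e^{rx_s/s}$. Whenever an arm $i<K$ is pulled, having been attacked $j$ times before, park it at level $\Lambda_{i+js}$ with margin $2B$. The arms thus take turns along one geometric sequence of levels.

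**Theorem 1.** *With probability at least $1-\delta$, for all $T\ge3$, this attack ensures*

$$
n_T(K)\ge MT-M(K-1)(\log\log T+4)
$$

*at cost*

$$
C(T)\le\kappa_{K-1}\sqrt{\tfrac{\alpha M}{2}\log T\,(\log\log T+4)}+2BM(K-1)(\log\log T+4).
$$

*In particular, $\rho\le\kappa_{K-1}\sqrt M$.*

The leading term cannot be improved.

**Theorem 2.** *For every attack in the homogeneous setting, almost surely, if $n_T(K)=MT-o(T)$ then $\rho\ge\kappa_{K-1}\sqrt M$.*

Theorem 2 allows the attacker to know the means, corrupt every agent, and raise rewards as well as lower them.

The extra factor $\sqrt{\log\log T}$ has a simple source. Suppressing an arm with $n$ samples until time $t$ costs about $\ell_t\sqrt n$, and the attacker can pay only when the arm is pulled. Infrequent payments must be made far in advance, while frequent payments increase $n$. The best compromise has $n$ of order $\log\log t$.

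## 4 Attacks in Heterogeneous Settings

We first determine which agents can be affected. We then give attacks for known and unknown environments.

### 4.1 Attack Objectives

**Condition 1 (Feasibility).** *A set $\mathcal K_0\subseteq\mathcal K$ is feasible for $\mathcal G$ if every arm of $\mathcal K_0$ has a holder in $\mathcal G$, and every agent holds an arm outside $\mathcal K_0$.*

The second requirement is the test used in the Affected Agents Selection (AAS) algorithm of [1]. The *value* of $\mathcal K_0$ is $\sum_{k\in\mathcal K_0}M_*(k)$. Let $\mathrm{OPT}(\mathcal G)$ be the largest value of a feasible set.

**Proposition 1.** *For every attack through $\mathcal G$, almost surely, if $C(T)=o(T)$ then the local optimal arms of the affected agents form a feasible set. In particular, at most $\mathrm{OPT}(\mathcal G)$ agents are affected.*

Theorem 3 below gives the converse.

Theorem 2 of [1] states that AAS, which adds arms greedily in decreasing order of $M_*(k)$, is a $(1-1/e)$-approximation. The following instance shows that it is not. Take $q\ge4$ agents with arm sets $\{i,q+1\}$ for $i=1,\dots,q$, and two agents with arm set $\{q+1,q+2\}$. AAS selects arm $q+1$ and must reject all others, obtaining value $2$. Yet $\{1,\dots,q\}$ is feasible when all agents may be targeted, and it has value $q$.

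**Proposition 2.** *Given $\mathcal G$, the arm sets and the local optimal arms, a feasible set of value at least $\mathrm{OPT}(\mathcal G)/(1+\sqrt{2M})$ can be found in polynomial time. For each fixed $\varepsilon\in(0,1/2)$, approximating $\mathrm{OPT}(\mathcal G)$ within a factor $M^{1/2-\varepsilon}$ is NP-hard.*

An optimal set can be found by checking all $2^K$ subsets. Our attack accepts any feasible set, however it was computed.

### 4.2 Oracle Attack Strategy

Suppose the attacker knows the local optimal arms and has chosen a feasible set $\mathcal K_0=\{k_1,\dots,k_s\}$ of them. The arms and target agents selected in [1] are one valid input.

**Target Agents Selection.** Any agents whose arm sets cover $\mathcal K_0$ suffice, but a careful choice improves the constant. Let $k_0^{(m)}$ be the best arm in $\mathcal K^{(m)}\setminus\mathcal K_0$. Let $\mathcal W(k)$ be the set of holders $m$ of $k$ that minimize $\mu(k_0^{(m)})$. This adapts the selection rule of [1] by minimizing over all holders of $k$.

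**Attack Strategy and Analysis.** We allow the attack to start after an arbitrary round $\tau\ge0$. The oracle takes $\tau=0$.

> **Algorithm 1: Staggered Oracle Attack**
>
> **Input:** $\mathcal G$, a feasible set $\mathcal K_0=\{k_1,\dots,k_s\}$, and a start time $\tau$.
>
> Set $N=M(\tau+K)$, $D=N(2B+\ell_{\tau+K})$, $H=D+2B$ and $t_1=K^2(\alpha+2)^2$.
>
> Set $\Lambda_0=48sHN^{3/2}+\ell_{t_1}$ and $\Lambda_r=\Lambda_0e^{rx_s/s}$.
>
> In each round $t>\tau$, for each arm $k$ pulled by some target agent:
>
> 1. If $k\notin\mathcal K_0$ and $k$ has never been attacked, subtract $D$ from one target agent's reward for $k$.
> 2. If $k=k_i$ and $k$ has been attacked $j$ times before, park it at level $\Lambda_{i+js}$ with margin $H$.

Let $a\le M$ be the largest number of holders of an arm in $\mathcal K_0$. Put

$$
w=2a-1,\qquad \nu_T=w\log\log T+4N.
$$

**Theorem 3.** *On $E$, and hence with probability at least $1-\delta$, Algorithm 1 has the following properties.*

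*(i) For all $T\ge3$, each arm of $\mathcal K_0$ is pulled at most $\nu_T$ times, so that*

$$
R(T)\ge\Delta_{\min}\sum_{k\in\mathcal K_0}\big(M_*(k)T-\nu_T\big).
$$

*The cost satisfies*

$$
C(T)\le\kappa_s\sqrt{\nu_T}\,\max\{\ell_T,\Lambda_0\}+KH\nu_T.
$$

*In particular, $\rho\le\kappa_s\sqrt w$.*

*(ii) If $\mathcal W(k)\subseteq\mathcal G$ for every $k\in\mathcal K_0$, then $\rho\le\kappa_s\sqrt{\max_{k\in\mathcal K_0}|\mathcal W(k)|}$.*

For $\tau=0$, the constants $N,H,\Lambda_0$ are polynomially bounded in $M,K,B,\alpha$ and do not depend on the reward gaps.

**Theorem 4.** *For every instance and every attack, almost surely, if the affected agents have at least $s\ge1$ distinct local optimal arms, then $\rho\ge\kappa_s$.*

Algorithm 1 therefore has the optimal order in $T$ on every instance. When each $\mathcal W(k)$ consists of a single target agent, its cost rate is exactly the optimal $\kappa_s$, whatever the number of agents.

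*Proof Challenge and Key Idea.* A suppressed arm may be pulled by agents outside $\mathcal G$, whose clean samples dilute the corruption. The analysis in [1] aims to prevent this by having a target agent pull the arm first. We instead make use of the dilution. In (2), a large corruption cancels a large exploration bonus. The corruption term decays like $1/n$, but the bonus only like $1/\sqrt n$. A clean sample therefore raises the index by about $\Lambda/(2n^{3/2})$. Since $\Lambda$ grows exponentially in $n$, the arm overtakes all others. Every holder, including a target agent, then pulls it in the next round.

### 4.3 Learning-Then-Attack Strategy

Now suppose that the local optimal arms are unknown. The attacker can learn them by watching the agents explore.

> **Algorithm 2: Passive Learning-Then-Attack**
>
> 1. Make no alterations until the end of the first round $\tau$ at which every agent $m$ holds an arm $k$ with
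> $$\bar\mu_\tau(k)-\beta(n_\tau(k))>\bar\mu_\tau(j)+\beta(n_\tau(j))\quad\text{for all } j\in\mathcal K^{(m)}\setminus\{k\}.$$
> 2. Treat these arms as the local optimal arms, and choose a feasible set $\mathcal K_0$ of them with maximum value.
> 3. Run Algorithm 1 with start time $\tau$.

**Analysis.** Let $n_*$ be the least $n$ with $\beta(n)\le\Delta_{\min}/4$. Let $\tau_0$ be the least integer $t\ge2$ with

$$
\ell_{t/2}\ge9\sqrt{n_*}\,\beta(n_*)\qquad\text{and}\qquad \frac t2>K\Big(n_*+\frac{2\ell_t^2}{\Delta_{\min}^2}\Big).\tag{3}
$$

The first inequality says that $t\ge2(\pi^2Kn_*^2/(3\delta))^{324\sigma^2/\alpha}$. For fixed $\alpha$ and $\sigma$, the time $\tau_0$ is therefore polynomially bounded in $K$, $1/\delta$ and $1/\Delta_{\min}$.

**Theorem 5.** *For every $\mathcal G$, with probability at least $1-\delta$, Algorithm 2 has $\tau\le\tau_0$, affects exactly $\mathrm{OPT}(\mathcal G)$ agents, and satisfies the conclusions of Theorem 3.*

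The corresponding result in [1] needs $\Delta_{\min}$ as an input and needs target agents that cover all arms. Its cost bound has an additional term of order $K\log T/\Delta_{\min}^2$. Theorem 5 has neither requirement, and learning leaves the bounds on $\rho$ unchanged.

## 5 Concluding Remarks

The optimal cost of attacking CO-UCB without a known horizon has order $\sqrt{\log T\log\log T}$. The leading constant is now known in homogeneous settings and for a class of heterogeneous instances. For general heterogeneous instances, our bounds on it differ by a factor of at most $\sqrt{2M-1}$. We have not optimized the constants in Algorithm 1, and its advantage over earlier attacks is asymptotic in $T$. Like [1–3], we allow arbitrarily large alterations in a single round. Sharp costs under bounded alterations or delayed communication remain to be determined.

# Appendix

## A Proofs

We use the following counting fact several times.

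**Lemma 1.** *Suppose that for every integer $t'\in[t/2,t]$, some arm $j$ with $n_{t'}(j)<Q$ is pulled in round $t'+1$. Then $t/2\le K\lceil Q\rceil$.*

*Proof.* There are at least $t/2$ such integers, and each arm accounts for at most $\lceil Q\rceil$ of them. ∎

### A.1 Proof of Theorem 1

Work on $E$. Arm $K$ is never attacked, so $U_t(K)>-B$. By (2), an arm parked at level $\Lambda\ge\ell_t$ has index below $-B$ and is not pulled in round $t+1$.

Let $r$ be the number of integers $r'\ge1$ with $\Lambda_{r'}<\ell_T$. Then $\Lambda_r\le\ell_T$, also when $r=0$, so $r/s\le\log\log T/(2x_s)$. By round $T$, an arm can have left a level only if that level has subscript at most $r$. Hence the current levels of the attacked arms have distinct subscripts that are at most $r+s$. These levels sum to at most $\Phi_s(x_s)\Lambda_r$.

For the same reason, each arm $i<K$ has been pulled in at most $r/s+2$ rounds. Its count is therefore at most

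$$
\bar n=M\Big(2+\frac{\log\log T}{2x_s}\Big).
$$

Every alteration is a subtraction, because counts and levels increase. Thus

$$
C(T)=\sum_{i<K}\Gamma_T(i)\le2Bs\bar n+\sqrt{\bar n}\,\Phi_s(x_s)\ell_T=2Bs\bar n+\kappa_s\sqrt{2x_s\bar n}\,\ell_T.
$$

Since $1/2\le x_s<1$, both $\bar n$ and $2x_s\bar n$ are at most $M(\log\log T+4)$. ∎

### A.2 Proof of Theorems 2 and 4

Fix a sample path on which, for every $k$, the average of the first $n$ pre-attack rewards tends to $\mu(k)$. Almost every path has this property, and the rest of the argument is deterministic.

Call arm $k$ *displaced* if some holder of $k$ pulls arms worse than $k$ in a set of rounds of positive lower density. The local optimal arm of an affected agent is displaced. Under the hypothesis of Theorem 2, all arms $k<K$ are displaced.

**Lemma 2.** *Suppose $C(T)=o(T)$ and $k$ is displaced. Then $n_T(k)\to\infty$, and there is an integer $c$ such that $n_T(k)\le2C_{cT}(k)/\Delta_{\min}$ for all large $T$.*

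*Proof.* Choose $c$ so that, for all large $T$, the holder in question pulls worse arms at least $2KT$ times in the first $cT$ rounds. It then pulls one worse arm $j$ at least $2T$ times. Let $t+1\le cT$ be the last of these rounds. Then $t\ge T$ and $n_t(j)\ge T$, so (1) gives

$$
U_t(k)\le U_t(j)=\mu(j)+o(1)\le\mu(k)-\Delta_{\min}+o(1).
$$

If $k$ were pulled only finitely often, its index would tend to infinity, contradicting this bound. Hence $n_T(k)\to\infty$ and $\bar\mu_t(k)\to\mu(k)$. The bound now gives $\Gamma_t(k)/n_t(k)\ge\Delta_{\min}/2$ for large $T$. Finally, $n_T(k)\le n_t(k)$ and $\Gamma_t(k)\le C_{cT}(k)$. ∎

The next lemma shows that no payment schedule, however irregular, beats the staggered geometric one.

**Lemma 3.** *For $i=1,\dots,s$, let $L_i:[u_0,\infty)\to\{1,2,\dots\}$ be nondecreasing and right-continuous. Let $Z_i$ be a real function that is constant on every interval on which $L_i$ is constant. If $Z_i(u)\ge e^u\sqrt{L_i(u)}$ for all $i$ and $u$, then*

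$$
\limsup_{u\to\infty}\frac{\sum_iZ_i(u)}{e^u\sqrt{2u}}\ge\kappa_s.
$$

*Proof.* Each $Z_i$ is unbounded, so $L_i$ jumps at infinitely many points $u_{i,1}<u_{i,2}<\cdots$, which tend to infinity. On $[u_{i,j},u_{i,j+1})$ we have $L_i\ge j$, and $Z_i$ is constant. Letting $u$ approach the right endpoint shows that, on this interval,

$$
Z_i(u)\ge F_i(u):=\sqrt j\,e^{u_{i,j+1}}.
$$

Put $F=\sum_iF_i$. If the lemma fails, there are $\kappa\in(0,\kappa_s)$ and $u_*>\max\{0,u_{1,1},\dots,u_{s,1}\}$ such that

$$
F(u)\le\kappa e^u\sqrt{2u}\qquad(u\ge u_*).\tag{4}
$$

Let $\theta=\kappa_s/\kappa>1$. We show that the jumps of $\log F$ are too large for (4) to hold.

*Step 1: the gaps are bounded.* Fix $i$, and consider only those $j$ with $u_{i,j}>u_*$. Write $u_j=u_{i,j}$, $d_j=u_{j+1}-u_j$ and $y_j=u_j/j$. Then

$$
y_{j+1}-y_j=\frac{d_j-y_j}{j+1}.\tag{5}
$$

Evaluating (4) at $u_j$ gives $e^{d_j}\le\kappa\sqrt{2y_j}$. In particular, $y_j\ge1/(2\kappa^2)$. Choose $Y>0$ such that $\log(\kappa\sqrt{2y})\le y$ for all $y\ge Y$. Then $d_j\le\max\{y_j,Y\}$, and (5) gives $y_{j+1}\le\max\{y_j,Y\}$. So the $d_j$ are bounded, and the $y_j$ lie in a compact subinterval of $(0,\infty)$.

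*Step 2: one jump.* At $u_j$, the function $F_i$ increases by at least $\sqrt j\,e^{u_j}(e^{d_j}-1)$. If several of the functions $F_i$ jump at the same point, apply their jumps one at a time. Every intermediate value of $F$ is positive and obeys (4). The resulting increase $J_{i,j}$ of $\log F$ therefore satisfies

$$
J_{i,j}\ge-\log\Big(1-\frac{e^{d_j}-1}{\kappa\sqrt{2y_j}}\Big),
$$

and the argument of the logarithm is positive.

The definition of $\kappa_s$ gives $1/(\kappa\sqrt{2y})\ge\theta/\Phi_s(y)$. Combining this with Bernoulli's inequality $1-\theta z\le(1-z)^\theta$, we obtain

$$
J_{i,j}\ge\theta\,G_{y_j}(d_j),\qquad\text{where } G_y(d)=-\log\Big(1-\frac{e^d-1}{\Phi_s(y)}\Big).
$$

The function $G_y$ is convex on the interval where it is defined. From $\Phi_s(y)=(e^y-1)/(1-e^{-y/s})$ we get

$$
G_y(y)=\frac ys,\qquad G_y'(y)=p(y):=\frac{e^{y+y/s}}{\Phi_s(y)}.
$$

Bound $G_{y_j}$ below by its tangent at $y_j$, and divide by $u_j=jy_j$. This gives

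$$
\frac{J_{i,j}}{\theta u_j}\ge\frac1{sj}+\frac{p(y_j)}{y_j}\cdot\frac{d_j-y_j}{j}.\tag{6}
$$

*Step 3: summing the jumps.* Let $P$ be an antiderivative of the smooth function $p(y)/y$ on $(0,\infty)$. By (5), Step 1 and Taylor's theorem, the last term of (6) equals $P(y_{j+1})-P(y_j)+O(j^{-2})$. Its partial sums are therefore bounded.

Since $y_j$ is bounded, the last $j$ with $u_j\le v$ is $\Omega(v)$. Summing (6) over $j$, and then over the $s$ values of $i$, gives

$$
\int_{(u_*,v]}\frac{d\log F(u)}{u}\ge\theta\log v-O(1).
$$

On the other hand, (4) gives $\log F(u)\le u+O(\log u)$ for large $u$. Integration by parts yields

$$
\int_{(u_*,v]}\frac{d\log F(u)}{u}=\frac{\log F(v)}{v}-\frac{\log F(u_*)}{u_*}+\int_{u_*}^v\frac{\log F(u)}{u^2}\,du\le\log v+O(1).
$$

As $\theta>1$, these two bounds contradict each other for large $v$. ∎

We now prove both theorems. Let $k_1,\dots,k_s$ be distinct displaced arms. Put $h=M$ for Theorem 2 and $h=1$ for Theorem 4, so that all counts are multiples of $h$. We must show that $\rho\ge\kappa_s\sqrt h$, and we may assume $\rho<\infty$. Then $C(t)=o(\log t)$, and Lemma 2 gives $n_t(k_i)=o(\ell_t^2)$.

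Fix $c_0>\mu(1)$, and call a time *calm* if all indices are at most $c_0$. Choose $A$ with $\sqrt{\alpha/(2A)}<(c_0-\mu(1))/2$. For large $t$ and $t'\le t$, equation (1) shows that an arm with $n_{t'}(j)\ge A\log t$ has $U_{t'}(j)\le c_0$. If $t'$ is not calm, some arm of index above $c_0$ is pulled in round $t'+1$, and its count must be below $A\log t$. By Lemma 1, the interval $[t/2,t]$ contains a calm time for every large $t$.

Along calm times $t$, with $n=n_t(k_i)$, equation (1) gives

$$
C_t(k_i)\ge\Gamma_t(k_i)\ge\ell_t\sqrt n-(c_0-\bar\mu_t(k_i))n=(1-o(1))\,\ell_t\sqrt n.\tag{7}
$$

For large real $u$, let $t(u)$ be the last calm time with $\ell_{t(u)}\le e^u$. Since $\ell_{t/2}/\ell_t\to1$, we have $\ell_{t(u)}\sim e^u$ and $\psi(t(u))\sim e^u\sqrt{2u}$. For $\varepsilon>0$, set

$$
L_i(u)=\frac{n_{t(u)}(k_i)}{h},\qquad Z_i(u)=\frac{1+\varepsilon}{\sqrt h}\,C_{t(u)}(k_i).
$$

The cost spent on an arm changes only when that arm is pulled. Together with (7), this verifies the hypotheses of Lemma 3 for large $u_0$. Hence $(1+\varepsilon)\rho\ge\kappa_s\sqrt h$. Letting $\varepsilon\to0$ completes the proof. ∎

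### A.3 Proof of Proposition 1

Let $\mathcal K_0$ be the set of local optimal arms of the affected agents. By Lemma 2, each $k\in\mathcal K_0$ is altered at some time, so it has a holder in $\mathcal G$. The same lemma gives $n_T(k)=o(T)$ for each $k\in\mathcal K_0$. Every agent makes $T$ pulls in $T$ rounds, so it must hold an arm outside $\mathcal K_0$. ∎

### A.4 Proof of Proposition 2

Form a graph on the arms by joining two arms from each $\mathcal K^{(m)}$, and colour it greedily with $\chi$ colours. Every two colour classes are joined by an edge, so $\binom\chi2\le M$ and $\chi\le1+\sqrt{2M}$. Delete the arms that have no holder in $\mathcal G$. Each class is then feasible, and the values of the classes sum to at least $\mathrm{OPT}(\mathcal G)$. Return the best class.

For hardness we use Zuckerman's theorem [10]: for every fixed $\varepsilon'>0$, approximating the maximum clique of an $n$-vertex graph within $n^{1-\varepsilon'}$ is NP-hard. By complementation, the same holds for the maximum independent set.

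Given a graph on $\{1,\dots,n\}$, take arms $1,\dots,n+1$. For each edge, create an agent holding its two endpoints. For each vertex $v$, add agents holding $\{v,n+1\}$ until $M_*(v)=n$. Then $M=n^2$ and $M_*(n+1)=0$. Let $\mathcal G$ contain all agents.

Every independent set is feasible, and the vertices in any feasible set are independent. Hence $\mathrm{OPT}(\mathcal G)$ is $n$ times the independence number. Since $M^{1/2-\varepsilon}=n^{1-2\varepsilon}$, the claim follows. ∎

### A.5 Proof of Theorem 3

Work on $E$. Since $N\ge2M\ge2$, we have $w\le N$, $H\ge6B$ and $H\ge\sqrt\alpha$. All alterations are subtractions, and an arm outside $\mathcal K_0$ loses at most $D$ in total. Therefore, for $j\notin\mathcal K_0$ with $n_t(j)\ge1$,

$$
U_t(j)>B-H+\ell_t/\sqrt{n_t(j)}.\tag{8}
$$

By (2), an arm parked at level $\Lambda\ge\ell_t$ has index below $B-H$. Every agent holds an arm outside $\mathcal K_0$, so we obtain the following rule.

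> **(P)** An arm parked at level $\Lambda$ is not pulled in round $t+1$ unless $\ell_t>\Lambda$.

**Lemma 4.** *At the end of round $\tau+K$, each arm $k_i$ is parked at level $\Lambda_i$ and has count at most $N$.*

*Proof.* Up to time $\tau+K$, all counts are at most $N$ and $\ell_t\le\ell_{\tau+K}\le\Lambda_0$. By (P), an arm of $\mathcal K_0$ is not pulled again in this period once it has been attacked, and its index stays below $B-H<-B$. An attacked arm outside $\mathcal K_0$ has index below $B-D/N+\ell_{\tau+K}=-B$. An unattacked arm has index above $-B$.

So a target agent that holds an unattacked arm pulls one, and that arm is then attacked. After $K$ rounds, all arms held by target agents have been attacked. These include all of $\mathcal K_0$. ∎

**Lemma 5.** *For $t\ge t_1$ and $j\notin\mathcal K_0$, we have $\ell_t/\sqrt{n_t(j)}<2(H+B)$ and $U_t(j)<3H$.*

*Proof.* Suppose the first inequality fails, which includes the case $n_t(j)=0$. For $t'\in[t/2,t]$ we have $\ell_{t'}\ge\ell_t/2$, so $U_{t'}(j)>2B$ by (8). A holder of $j$ therefore pulls an arm of index above $2B$ in round $t'+1$. Since $\Gamma\ge0$ and $B\ge1$, that arm has count below $\ell_t^2$. Lemma 1 gives

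$$
t\le K(\alpha\log t+2)<K(\alpha+2)\sqrt t,
$$

which contradicts $t\ge t_1$. It follows that $U_t(j)<B+2(H+B)\le3H$. ∎

Put $N_r=N+w\lceil r/s\rceil\le N(2+r/s)$. We have $(2+z)^{3/2}\le4e^{z/2}$ for $z\ge0$, and $x_s\ge1/2$. Hence

$$
\Lambda_r\ge12sHN_r^{3/2},\qquad \Lambda_{r+1}-\Lambda_r\ge\frac{\Lambda_r}{2s}\ge5H\sqrt{N_r}+\sqrt\alpha.\tag{9}
$$

**Lemma 6.** *After round $e_0=\tau+K$, the pulls of $\mathcal K_0$ form successive episodes $r=1,2,\dots$. Episode $r$ consists of at most $w$ pulls of the arm parked at $\Lambda_r$. It begins in a round $t+1$ with $\ell_t>\Lambda_r$. It ends in a round $e_r$ with $\ell_{e_r}\le\Lambda_{r+1}$, in which that arm is parked at $\Lambda_{r+s}$.*

*Proof.* We use induction on $r$, starting from Lemma 4. At time $e_{r-1}$, the arms of $\mathcal K_0$ are parked at $\Lambda_r,\dots,\Lambda_{r+s-1}$, and $\ell_{e_{r-1}}\le\Lambda_r$. Let $k$ be the arm at $\Lambda_r$. It has had $\lceil r/s\rceil-1$ earlier episodes, so its count $n$ is at most $N_r-w$.

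Let $t^*$ be the first time with $\ell_{t^*}\ge\Lambda_r+5H\sqrt n$. Since $t^*\ge2$,

$$
\ell_{t^*+2}-\ell_{t^*-1}\le\sqrt{(\alpha/2)\log4}\le\sqrt\alpha.
$$

By (9), $\ell_{t^*+2}\le\Lambda_{r+1}$. The other arms of $\mathcal K_0$ therefore remain unpulled, with negative indices, through time $t^*+2$.

If $k$ has not been pulled again by time $t^*$, then (2) gives $U_{t^*}(k)>4H-B>3H$. By Lemma 5, it is then pulled in the next round. So in every case the next pull of $k$ occurs in a round $t+1$ with $t\le t^*$. By (P), $\ell_t>\Lambda_r$, and hence $t>t_1$.

If a target agent pulls $k$ in round $t+1$, the episode ends there with at most $a$ pulls. Otherwise, the new count $n'$ satisfies $n<n'\le n+a-1$, and $\Gamma(k)$ is unchanged. Then

$$
\begin{aligned}
U_{t+1}(k)&>-B-\frac{Hn+\Lambda_r\sqrt n}{n'}+\frac{\Lambda_r}{\sqrt{n'}}\\
&\ge-B-H+\Lambda_r\frac{\sqrt{n'}-\sqrt n}{n'}\\
&\ge-B-H+\frac{\Lambda_r}{2N_r^{3/2}}>3H,
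\end{aligned}
$$

where the last step uses (9). By Lemma 5, $k$ now has the strictly largest index. All of its holders, including a target agent, pull it in round $t+2$. The episode ends there with at most $2a-1=w$ pulls. In both cases $e_r\le t^*+2$, so $\ell_{e_r}\le\Lambda_{r+1}$. ∎

**Proof of (i).** Let $r$ be the number of integers $r'\ge1$ with $\Lambda_{r'}<\ell_T$. At most $r$ episodes have begun by round $T$, and $\Lambda_r\le\max\{\ell_T,\Lambda_0\}$. Since $\Lambda_0\ge\sqrt\alpha$, we have $r/s\le\log\log T/(2x_s)$. Each arm of $\mathcal K_0$ has count at most

$$
N_r\le2N+\frac{w\log\log T}{2x_s}.
$$

Both $N_r$ and $2x_sN_r$ are therefore at most $\nu_T$. This proves the bounds on the pulls and on the regret.

The current levels have distinct subscripts that are at most $r+s$, so they sum to at most $\Phi_s(x_s)\Lambda_r$. Hence

$$
C(T)\le(K-s)D+sHN_r+\sqrt{N_r}\,\Phi_s(x_s)\Lambda_r\le KH\nu_T+\kappa_s\sqrt{\nu_T}\max\{\ell_T,\Lambda_0\}.\tag{10}
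$$

**Proof of (ii).** Let $V_t(m)=\max\{U_t(j):j\in\mathcal K^{(m)}\setminus\mathcal K_0\}$ and $f_m=\mu(k_0^{(m)})$. We first show that $V_t(m)\to f_m$.

By Lemma 5, every $j\notin\mathcal K_0$ has $n_t(j)\to\infty$ and a bounded bonus $\ell_t/\sqrt{n_t(j)}$. Thus

$$
U_t(j)=\mu(j)+\ell_t/\sqrt{n_t(j)}+o(1),
$$

and $\liminf_tV_t(m)\ge f_m$.

Suppose $V_t(m)\ge f_m+2\varepsilon$ for some $\varepsilon>0$ and arbitrarily large $t$. Since $\ell_{t/2}/\ell_t\to1$, for large such $t$ we have $V_{t'}(m)\ge f_m+\varepsilon$ for all $t'\in[t/2,t]$. In each round $t'+1$, agent $m$ then does one of two things. It pulls an arm of $\mathcal K_0$, whose count is $O(\log\log t)$. Or it pulls another arm with index at least $f_m+\varepsilon$, whose count must be $O(\varepsilon^{-2}\log t)$. This contradicts Lemma 1, so $V_t(m)\to f_m$.

Now let an episode of arm $k$ begin in round $t+1$. By Lemma 6, no arm of $\mathcal K_0$ was pulled in round $t$. Hence $U_{t-1}(k)\le V_{t-1}(m)$ for every holder $m$ of $k$, and

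$$
U_t(k)\le U_{t-1}(k)+\ell_t-\ell_{t-1}\le\min_{m:\,k\in\mathcal K^{(m)}}f_m+o(1).
$$

For large $t$, this is below $V_t(m)$ for every holder $m\notin\mathcal W(k)$. Only members of $\mathcal W(k)\subseteq\mathcal G$ can then pull $k$, and the episode ends at once.

All but finitely many episodes thus contain at most $w'=\max_k|\mathcal W(k)|$ pulls. In the first inequality of (10), we may replace $N_r$ by $w'\log\log T/(2x_s)+O(1)$. This gives $\rho\le\kappa_s\sqrt{w'}$. ∎

### A.6 Proof of Theorem 5

On $E$, the arms certified in Step 1 are the true local optimal arms. Theorem 3 holds on $E$ for every start time, so at least $\mathrm{OPT}(\mathcal G)$ agents are affected once the attack starts. Proposition 1 gives the reverse inequality. It remains to show that, without alterations, the stopping condition holds at $t=\tau_0$.

Fix an agent $m$ and let $k=k_*^{(m)}$. For $j\in\mathcal K^{(m)}$, put $\Delta_j=\max\{\mu(k)-\mu(j),\Delta_{\min}\}$. We claim that $\beta(n_t(j))\le\Delta_j/4$.

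Suppose not. For $t'\in[t/2,t]$, the count $n=n_{t'}(j)$ then satisfies $\beta(n)>\Delta_j/4$, so $n<n_*$. If $n\ge1$, then (3) and the monotonicity of $\sqrt n\,\beta(n)$ give $\ell_{t'}/\sqrt n\ge9\beta(n)$. Hence

$$
U_{t'}(j)>\mu(j)+8\beta(n)>\mu(j)+2\Delta_j\ge\mu(k)+\Delta_{\min}.
$$

If $n=0$, the index is infinite. In either case, in round $t'+1$ agent $m$ pulls an arm whose index exceeds its mean by more than $\Delta_{\min}$. That arm has count below $n_*$ or bonus above $3\Delta_{\min}/4$. So its count is below $\max\{n_*,2\ell_t^2/\Delta_{\min}^2\}$. Lemma 1 now contradicts the second inequality of (3), which proves the claim.

For $j\ne k$, the claim gives $2\beta(n_t(k))+2\beta(n_t(j))\le\mu(k)-\mu(j)$. On $E$, this implies the stopping condition. ∎

## B Additional Results for Clipped Indices

Suppose the agents maximize $\min\{b,\max\{0,U_t(k)\}\}$ in place of $U_t(k)$.

**Proposition 3.** *Assume $\mu(K)>0$ and $\mu(1)<b$. Then Theorems 2 and 4 and Proposition 1 remain true. Moreover, there is an attack that does not know the means and, with probability at least $1-\delta$, affects $\mathrm{OPT}(\mathcal G)$ agents with $\rho\le\kappa_s\sqrt w$, where $s$ and $w$ refer to the chosen feasible set. In the homogeneous setting, it can achieve $n_T(K)=MT-o(T)$ with $\rho\le\kappa_{K-1}\sqrt M$.*

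*Proof.* The lower bounds use the selection rule twice. In Lemma 2, the pulled arm has index $\mu(j)+o(1)\in(0,b)$, so the comparison survives clipping. The argument for calm times also survives if we choose $c_0\in(\mu(1),b)$.

For the upper bounds, work on $E$ and modify Algorithm 2 in three places.

*Start time.* At time $t$, let

$$
\eta=\tfrac1{10}\min_k\min\{\bar\mu_t(k),\,b-\bar\mu_t(k)\},\qquad \underline n=\min_kn_t(k).
$$

Add to the stopping condition the requirements $\eta>0$, $\beta(\underline n)\le\eta$ and

$$
\ell_{t+K}-\ell_t+\frac{MK}{\underline n}\Big(b+\frac{\ell_{t+K}}{\sqrt{\underline n}}\Big)\le\eta.\tag{11}
$$

Without alterations, $[t/2,t]$ contains a calm time for every large $t$. Hence $\ell_t/\sqrt{\underline n}=O(1)$, so $\underline n\to\infty$ and $\eta$ tends to a positive limit. All the conditions therefore hold eventually.

Freeze $\eta$ at the start time $\tau$. Every true mean lies in $[9\eta,b-9\eta]$, and every later pre-attack average is within $\eta$ of its true mean.

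*Rule 1 of Algorithm 1.* When an arm $j\notin\mathcal K_0$ is first attacked, in a round $t\le\tau+K$ at count $n$, subtract just enough to make $U_t(j)=4\eta$. The amount lies in $[0,D]$. At any time $t'\ge t$, with count $n'$,

$$
n'U_{t'}(j)=4\eta n+\big(n'\bar\mu_{t'}(j)-n\bar\mu_t(j)\big)+\big(\ell_{t'}\sqrt{n'}-\ell_t\sqrt n\big).
$$

The middle term is within $\eta(n+n')$ of $(n'-n)\mu(j)$. Therefore $n'U_{t'}(j)\ge8\eta n'-6\eta n>0$. For $t'\le\tau+K$, we also have $n'-n\le MK$, and (11) gives $U_{t'}(j)\le7\eta$. Unattacked arms have index at least $8\eta$.

So arms outside $\mathcal K_0$ keep positive indices, which preserves (P). During the first $K$ rounds of the attack, unattacked arms are strictly preferred to attacked ones even after clipping. This preserves Lemma 4 and shows that rule 1 is not used later.

*The constant $t_1$.* Choose $t_1\ge2(\tau+K)$ so that, for all $t\ge t_1$,

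$$
\ell_{t/2}-D\ge(1-\eta/b)\,\ell_t\qquad\text{and}\qquad t/2>K(\ell_t^2/\eta^2+1).
$$

Suppose $U_t(j)\ge b$ for some $j\notin\mathcal K_0$ and $t\ge t_1$. Then $\ell_t/\sqrt{n_t(j)}\ge b-\mu(j)-\eta$. For $t'\in[t/2,t]$, it follows that

$$
U_{t'}(j)\ge\mu(j)-\eta+\frac{\ell_{t/2}-D}{\sqrt{n_t(j)}}\ge b-3\eta.
$$

In each round $t'+1$, some arm with index at least $b-3\eta$ is therefore pulled. Its bonus is at least $5\eta$, so its count is below $\ell_t^2/\eta^2$. This contradicts Lemma 1.

Thus $U_t(j)<b$ for all $j\notin\mathcal K_0$ and $t\ge t_1$. This fact replaces Lemma 5 in the proof of Lemma 6: an index above $3H>b$ is still the unique maximum after clipping. Lemma 6 and (10) follow as before, and give $\rho\le\kappa_s\sqrt w$.

In the homogeneous setting, take $\mathcal K_0=\{1,\dots,K-1\}$. Every episode is a single round of $M$ pulls, so $w$ may be replaced by $M$. ∎
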